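# A Cheap-Lunch Theorem for Multitask Learning: Random Sample Sizes Restore Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

When data from $N$ related tasks are combined to learn a target task, some datasets deserve more weight than others, and the learner is rarely told which. Hanneke and Kpotufe showed that this ignorance can be fatal. Even if all tasks share an optimal classifier, no procedure attains the rates of an oracle that can rank the tasks. In their construction, and in its later strengthening, all sources contribute equally many samples. We show that the obstruction disappears when sample sizes are unequal in the right way, and we determine what adaptivity then costs.

- Enlarge the source data by any fixed fraction, handing out the extra samples according to a random power law before any data are seen. Then one classifier, computed without distributional information, attains the oracle rates up to logarithmic factors. This holds for every VC class, noise level and sequence of transfer exponents, and for all targets at once.
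- For classes of $2^d$ classifiers, the worst-case factor by which the budget must grow to match the oracle up to constants is $\Theta\big(1+\log N/\log(1+d/\log N)\big)$. With sequential sampling it is the minimum of this quantity and $\Theta(\log N)$.
- In general, no sequential scheme improves on the oracle rates.

## 1 Introduction

In multitask learning and multisource domain adaptation, datasets $Z_t\sim P_t^{n_t}$ from many sources are used to learn a classifier for a target distribution $\mathcal D$. The hope is that the error decreases with the number $N$ of sources, and not only with the size of each dataset.

Hanneke and Kpotufe [HK22] examined this hope when all tasks share an optimal classifier $h^*$ in a class of VC dimension $d_{\mathcal H}$. They measure the relevance of source $t$ by a transfer exponent $\rho_t$, and label noise by a parameter $\beta\in[0,1]$. Up to logarithmic factors, a learner that can rank the $\rho_t$ reaches the excess risk $\epsilon$ solving
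$$\sum_t n_t\,\epsilon^{(2-\beta)\rho_t}\asymp d_{\mathcal H},\tag{1}$$
and this is minimax optimal. For $\beta<1$, they showed that no learner achieves this *oracle rate* from the data alone. Hanneke and Xu [HX26] showed that the impossibility persists for arbitrarily large samples per task. These results suggest that side information about the tasks is indispensable.

We show that it can be replaced by a random choice of sample sizes, made in complete ignorance of the tasks.

The mechanism is as follows. The left side of (1) adds up the evidence that the sources hold against a poor classifier. A source holding $x\ll1$ units is drowned out by the noise of the others, unless the learner knows where to look. Now multiply each sample size by an independent factor $W$ with $\mathbb P(W\ge w)\propto1/w$, truncated at about $N$. The source becomes conclusive on its own with probability proportional to $x$. The expected number of conclusive sources is therefore proportional to the total evidence, however that evidence is spread. Meanwhile $\mathbb EW$ is only logarithmic in $N$.

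Our main findings are these.

- *Adaptivity is possible at every noise level.* One classifier satisfies an inequality of the form (1), with no assumption on noise or transfer (Theorem 1). As a result it matches, on each of the $2^{N+1}$ aggregations of tasks, the guarantee of the ERM trained on that aggregation (Corollary 1). No additional target data are used.
- *Interaction does not give faster rates.* For some classes, a learner that chooses each source after seeing all earlier samples still cannot beat (1) (Theorem 3).
- *The price of adaptivity is determined up to constants* (Theorem 4). For a fixed finite class, it is a factor $\log^2N$ in the budget without interaction, and $\log N$ with it. Once $\log|\mathcal H|\gtrsim\log N$, interaction saves only a constant factor. Once $\log|\mathcal H|\ge N^{\Omega(1)}$, the price is constant.

These results are consistent with the impossibility theorems, in which the tasks are chosen with knowledge of the sample sizes. We need sizes that are independent of the tasks, and sources that can supply the requested samples. Our procedures are not claimed to be computationally efficient.

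### Background and Related Work

The model and the oracle rates come from [HK19, HK22]. Besides strengthening the impossibility theorem, [HX26] analyze the intersection of per-task confidence sets, which competes with the best single source. Chakraborty and Maity [CM26] study the cost of adaptation in a parametric model, again with equal source sizes. Immorlica et al. [ILM+26] ask how many extra signals compensate for not knowing the source of each signal.

Control over sampling is central to collaborative and multi-distribution learning [BHPQ17, HJZ22, Pen24, ZZC+24]. There the benchmark is the best worst-task risk, and the gains require interaction [HMQ25]. Hanashiro, Shetty and Jaillet [HSJ26] show that competing with each task's own optimum costs a factor growing with the number of tasks. Our Theorem 3 is in the same spirit. Sequential source selection in parametric models is studied in [XT22, CMW24], where target samples help to recognize useful sources. Our main result needs neither interaction nor target samples.

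Several of our tools are borrowed. Spending effort $w$ on a $1/w$ fraction of the candidates goes back to Levin [Lev87]. It reappears in precision sampling [AKO11], which is closest to our design, and in the search for good arms [JHR16, LJD+18]. Our learner uses McNemar's statistic [McN47], thresholded as in sparse testing [Fan96], inside a minimax tournament as in [BBS17]. Parities appear in the sampling lower bounds of [HMQ25]. To our knowledge, the attainability of the oracle rates without side information, and its price, are new.

**Paper Outline.** Sections 2 and 3 give the setup, and Section 4 states the results. Sections 5 and 6 prove the lower and upper bounds on rates. Section 7 gives procedures with optimal budgets, and Section 8 shows that smaller budgets do not suffice.

## 2 Basic Classification Concepts

Let $\mathcal H$ be a class of maps $\mathcal X\to\{-1,1\}$, of VC dimension $1\le d_{\mathcal H}<\infty$, satisfying the usual measurability conditions. Write $R_P(h)=P(h(X)\ne Y)$ and $\mathcal E_P(h)=R_P(h)-\inf_{h'\in\mathcal H}R_P(h')$. Let $h^*_P$ denote a minimizer of $R_P$ in $\mathcal H$.

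**Definition 1.** $P$ satisfies a *Bernstein class condition* with parameters $C_\beta\ge2$ and $\beta\in[0,1]$ if $P(h\ne h_P^*)\le C_\beta\,\mathcal E_P^\beta(h)$ for all $h\in\mathcal H$.

For $a,a'\ge0$, let
$$\psi(a,a')=\frac{(a-a')_+^2}{a+a'}=\max_{0\le\lambda\le1}\big\{2\lambda(a-a')-\lambda^2(a+a')\big\},\qquad\psi(0,0)=0.\tag{2}$$
The second form shows that $\psi$ is 3-Lipschitz in each argument.

**Definition 2.** The *evidence* of $P$ against $h$ and in favor of $h'$ is
$$\Psi_P(h,h')=\psi\big(P(h(X)\ne Y=h'(X)),\,P(h'(X)\ne Y=h(X))\big)=\frac{(R_P(h)-R_P(h'))_+^2}{P(h\ne h')}.$$

When it is positive, $\Psi_P(h,h')$ is the $\chi^2$-divergence of the law of the loss difference from its symmetrization. The Bernstein condition gives
$$\Psi_P(h,h^*)\ge\mathcal E_P^{2-\beta}(h)/C_\beta\tag{3}$$
for any minimizer $h^*$. (For $\beta>0$, all minimizers agree almost surely.)

## 3 Multitask Setting

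There are $N\ge2$ sources $P_1,\dots,P_N$ and a target $\mathcal D=P_{N+1}$. They come with *nominal* sample sizes $n_1,\dots,n_N\ge1$ and $n_{N+1}\ge0$, which are the sizes given to the oracle.

### 3.1 Relating Sources to Target

**Definition 3** ([HK19]). $P$ has *transfer exponent* $(C_\rho,\rho)$ with respect to $\mathcal D$, where $C_\rho\ge2$ and $\rho>0$, if $\mathcal E_{\mathcal D}(h)\le C_\rho\,\mathcal E_P^{1/\rho}(h)$ for all $h\in\mathcal H$. The value $\rho=\infty$ is always admissible.

**Definition 4** ([HK22]). A *multisource class* $\mathcal M$, with parameters $C_\rho,\{\rho_t\},C_\beta,\beta$, consists of all collections of tasks such that:

- (A1) some $h^*\in\mathcal H$ minimizes the risk under every $P_t$, $t\in[N+1]$;
- (A2) each $P_t$ has transfer exponent $(C_\rho,\rho_t)$ with respect to $\mathcal D$, where $\rho_{N+1}=1$;
- (A3) every task satisfies the Bernstein class condition with parameters $(C_\beta,\beta)$.

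### 3.2 Sampling Designs

**Definition 5.** An *oblivious design* draws the source sample sizes at random, independently of the tasks and before seeing any data. A *sequential design* draws one example at a time, from a source chosen using all earlier observations. A design has *budget* $B$ if it never draws more than $B$ source examples. A *procedure* is a design together with a learner.

### 3.3 Additional Notation

Write $\Psi_t=\Psi_{P_t}$. For $I\subseteq[N+1]$, let $\mathbf n_I=\sum_{t\in I}n_t$ and, when $\mathbf n_I>0$,
$$\bar P_I=\sum_{t\in I}\frac{n_t}{\mathbf n_I}P_t,\qquad\bar\rho_I=\sum_{t\in I}\frac{n_t}{\mathbf n_I}\rho_t.$$
Let $\mathbf n=\mathbf n_{[N+1]}$. Terms $\epsilon^{(2-\beta)\rho_t}$ with $\rho_t=\infty$ are read as $0$. The letters $c,C$ denote positive universal constants that may change from line to line. Results of [HK22] are numbered as in its arXiv version.

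## 4 Results Overview

### 4.1 Oracle Rates without Side Information

> *Power-law design.* Fix an integer $b\ge2$ and $\alpha\in(0,1]$, and let $J=\lceil\log_bN\rceil$. Draw i.i.d. $W_1,\dots,W_N\in\{1,b,\dots,b^J\}$ with $\mathbb P(W_t\ge b^j)=\alpha b^{-j}$ for $j\in[J]$. Set $W_{N+1}=1$. Take a dataset $Z_t$ of size $m_t=n_tW_t$ from each task.

We have $\mathbb EW_t\le1+\alpha J$. Thus, for $\eta\in(0,1]$, the choice $\alpha=\eta/J$ enlarges the expected sample by a fraction at most $\eta$.

> *Learner $\hat h$.* Let $U_t(h,h')$ count the points of $Z_t$ on which $h$ errs and $h'$ does not. With $\tau=2\ln(N+1)$, define
> $$S_t(h,h')=\psi\big(U_t(h,h'),U_t(h',h)\big),\qquad T(h,h')=\sum_{t=1}^{N+1}\big(S_t(h,h')-\tau\big)_+.$$
> Return $\hat h\in\operatorname{argmin}_{h\in\mathcal H}\max_{h'\in\mathcal H}T(h,h')$.

The learner uses only $\mathcal H$ and the data. It does not even need to know which task is the target. Let
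$$d_*=\min\{\ln|\mathcal H|,\ d_{\mathcal H}\ln(bN\mathbf n)\}.$$

**Theorem 1 (Total evidence).** *Let the tasks and $h^*\in\mathcal H$ be arbitrary, and put $\Gamma=\sum_tn_t\sup_{h\in\mathcal H}\Psi_t(h^*,h)$. For $\delta\in(0,1/2]$, under the power-law design, with probability at least $1-\delta$,*
$$\sum_{t=1}^{N+1}n_t\Psi_t(\hat h,h^*)\le\Delta:=\frac C\alpha\Big(b\ln N\cdot\big(d_*+\ln\tfrac1\delta\big)+(1+\alpha J)\frac\Gamma\delta\Big).$$

Under (A1) we have $\Gamma=0$. If moreover $b=2$ and $\alpha=\eta/J$, then
$$\Delta\le C\eta^{-1}\ln^2N\cdot\big(d_{\mathcal H}\ln\mathbf n+\ln\tfrac1\delta\big).$$

**Corollary 1 (All aggregations at once).** *Assume (A1) and (A3). On the event of Theorem 1, simultaneously for all $I$ with $\mathbf n_I>0$,*
$$\mathcal E_{\bar P_I}(\hat h)\le(C_\beta\Delta/\mathbf n_I)^{1/(2-\beta)}.$$
*If (A2) also holds, then*
$$\mathcal E_{\mathcal D}(\hat h)\le\min_IC_\rho\,(C_\beta\Delta/\mathbf n_I)^{1/((2-\beta)\bar\rho_I)}.$$

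Taking $I$ to index the smallest exponents gives the minimax rate of [HK22, Theorem 1], up to logarithmic factors.

**Remark 1 (One classifier for all targets).** The best aggregation depends on the target [HK22, Theorem 2]. The first bound of Corollary 1 does not mention a target, so the same $\hat h$ serves all of them. That bound also covers sources that are useful only jointly. For example, if each source sees a different part of the target's support, then every $\rho_t$ may be infinite while some $\bar P_I$ has exponent 1.

For a single target, the factor $b\ln N$ need not multiply $d_*$.

**Theorem 2 (Oracle rates).** *Let the tasks belong to any multisource class, and let $\delta\in(0,1/2]$. Suppose $\epsilon\in(0,1]$ satisfies*
$$\sum_{t=1}^{N+1}n_t\,\epsilon^{(2-\beta)\rho_t}\ge\frac{C\,C_\beta}\alpha\Big(d_*+b\ln N\cdot\ln\tfrac1\delta\Big).$$
*Then, under the power-law design, $\mathcal E_{\mathcal D}(\hat h)\le C_\rho\epsilon$ with probability at least $1-\delta$.*

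**Remark 2 (Sizes chosen by nature).** It does not matter who draws the $W_t$. The theorems also apply to passively collected datasets whose sizes follow this law independently of the tasks.

### 4.2 Minimax Rates under Sequential Sampling

A sequential learner might hope to locate a good source cheaply and spend the rest of its budget there. In general this is impossible, even when all parameters are known and only the positions of the good sources are not.

**Theorem 3 (Interaction does not improve the rate).** *For each $d\ge1$, there is a class of VC dimension $d$ with the following property. Fix $\beta\in[0,1]$, $1\le\rho<\infty$, $k\in[N]$ and $n\ge1$, and any sequential procedure with budget $Nn$ and no target sample. There are tasks satisfying (A1)–(A3), with $C_\rho=2$, $C_\beta=4$ and at least $k$ exponents equal to $\rho$, for which the output $\tilde h$ satisfies*
$$\mathbb P\Big(\mathcal E_{\mathcal D}(\tilde h)\ge c\min\big\{1,(d/(nk))^{1/((2-\beta)\rho)}\big\}\Big)\ge\tfrac14.$$

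Corollary 1 matches this bound up to logarithmic factors, without interaction and without knowledge of $\beta$, $\rho$ or $k$.

### 4.3 The Price of Adaptivity

It remains to determine the logarithmic factors. Let $\mathcal H$ be finite, with $d=\log_2|\mathcal H|$. Let $n_t=n$ for all sources, and $n_{N+1}=0$. Following (1), let $\epsilon_{\mathcal M}$ be the smallest $\epsilon\in(0,1]$ with
$$n\sum_{t\le N}\epsilon^{(2-\beta)\rho_t}\ge C_\beta d,$$
or $1$ if there is none.

**Definition 6.** For $A\ge1$, a procedure is *$A$-adaptive* if, for every multisource class $\mathcal M$ and all tasks in $\mathcal M$, its output has target excess risk at most $AC_\rho\epsilon_{\mathcal M}$ with probability at least $0.9$.

**Theorem 4 (Price of adaptivity).** *Let*
$$\kappa_{\rm obl}=1+\frac{\ln N}{\ln(1+d/\ln N)},\qquad\kappa_{\rm seq}=\min\{\kappa_{\rm obl},\ \ln N\}.$$

*(a) For every finite $\mathcal H$, there is a 1-adaptive oblivious procedure with budget $C\kappa_{\rm obl}Nn$, and a 1-adaptive sequential procedure with budget $C\kappa_{\rm seq}Nn$.*

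*(b) Let $\mathcal H$ be the class of parities on $\mathbb F_2^d$, where $1\le d\le N^{1/16}$ and $N$ is sufficiently large in terms of $A$. Every $A$-adaptive oblivious procedure has budget at least $c\kappa_{\rm obl}Nn/A^2$. Every $A$-adaptive sequential procedure has budget at least $c\kappa_{\rm seq}Nn/A^2$.*

For $d>N^{1/16}$, both prices are $O(1)$. In the instances used for (b), every source is either a copy of the target or pure noise. An oracle attains $O(\epsilon_{\mathcal M})$ on them by pooling $n$ samples from each copy, so the price is due to adaptation alone. The lower bounds in Theorems 3 and 4 allow outputs outside $\mathcal H$.

**Remark 3 (The power law is forced).** The proof of (b) shows more about oblivious $A$-adaptive designs. For every integer $k\in[N^{1/8},N^{1/4}]$, at least $N/(8k)$ sources, in expectation, must receive more than $cnk\ln N/(A^2d)$ samples.

## 5 Lower Bound Analysis

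For $s,x\in\mathbb F_2^d$, let $\chi_s(x)=(-1)^{\langle s,x\rangle}$. Distinct parities are orthogonal under the uniform law. Hence a classifier that differs from $\chi_s$ on less than a quarter of $\mathbb F_2^d$ has $\chi_s$ as its nearest parity.

**Proof of Theorem 3.** Let $\mathcal X=\{x_0\}\cup(\mathbb N\times\mathbb F_2^d)$, and call $\{g\}\times\mathbb F_2^d$ *block* $g$. Let $\mathcal H=\{h_{g,s}\}$, where $h_{g,s}$ equals $\chi_s$ on block $g$ and $-1$ elsewhere. A shattered set lies within one block, where there are at most $2^d+1$ patterns. A basis is shattered, so the VC dimension is $d$.

*Construction.* For $\nu\in(0,1]$, put $\gamma=\nu^{1-\beta}/4$. The distributions $P_g^\nu$ and $P_{g,s}^\nu$ spread mass $\nu^\beta$ uniformly on block $g$, and put the rest on the labeled point $(x_0,-1)$. On the block, their conditional label means are
$$-\gamma\quad\text{under }P_g^\nu,\qquad\gamma(2\chi_s(x)-1)\quad\text{under }P_{g,s}^\nu.$$

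Split the sources into $\lfloor N/k\rfloor$ groups of size at least $k$. Let $u=20nk$, define $\nu$ by $\nu^{2-\beta}=\min\{1,d/(1000u)\}$, and put $\epsilon=\nu^{1/\rho}$.

Let $\mathbb P_0$ be the law of the run when every source in each group $g$ equals $P_g^\nu$. Under $\mathbb P_0$, some group $g^*$ receives at most $2nk$ samples in expectation. The event $E$ that it receives more than $u$ samples then has $\mathbb P_0(E)\le1/10$. In instance $s$, replace the sources of group $g^*$ by $P_{g^*,s}^\nu$, and let $\mathcal D=P^\epsilon_{g^*,s}$.

*The assumptions hold.* The classifier $h^*=h_{g^*,s}$ is Bayes optimal for every task. For a source $P$ and $h\in\mathcal H$, the quantity $V=P(h\ne h^*)$ satisfies $V\le\nu^\beta$ and $\gamma V\le\mathcal E_P(h)$. Hence
$$V=V^{1-\beta}V^\beta\le4^\beta\mathcal E_P^\beta(h).$$
The same argument applies to $\mathcal D$. For $P$ in group $g^*$, we have $\mathcal E_P(h)=\nu v$ and $\mathcal E_{\mathcal D}(h)=\epsilon v$ for a common $v\in[0,1]$. Thus $\mathcal E_{\mathcal D}(h)\le\mathcal E_P^{1/\rho}(h)$.

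*The parity is not found.* Let $\hat s$ index the parity nearest to $\tilde h$ on block $g^*$. If $\mathcal E_{\mathcal D}(\tilde h)<\epsilon/16$, then $\hat s=s$. Draw $s$ uniformly. Let $\tilde{\mathbb P}$ be the modified experiment in which group $g^*$ reverts to $P^\nu_{g^*}$ after its first $u$ samples. The two experiments can be coupled to agree outside $E$, so
$$\mathbb P(\hat s=s)\le\tilde{\mathbb P}(\hat s=s)+\tilde{\mathbb P}(E).$$

Given $s$, the likelihood ratio $L_s$ of $\tilde{\mathbb P}$ to $\mathbb P_0$ is a product of at most $u$ factors $1+\zeta_s$. Here $\zeta_s=2\gamma Y\chi_s(x)/(1-\gamma Y)$ on the block, and $\zeta_s=0$ at $x_0$. Under $\mathbb P_0$, given the past, $\zeta_s$ is centered and
$$\mathbb E_0\,\zeta_s\zeta_{s'}=\frac{4\gamma^2\nu^\beta}{1-\gamma^2}\,\mathbb 1\{s=s'\},\qquad\text{where }\frac{4\gamma^2\nu^\beta}{1-\gamma^2}\le\nu^{2-\beta}.$$
The $L_s$ are therefore uncorrelated, with mean 1 and variance at most $e^{d/1000}-1\le2^d/1000$. It follows that
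$$\tilde{\mathbb P}(E)\le\tfrac1{10}+\mathbb E_0\Big|2^{-d}\sum_s(L_s-1)\Big|\le\tfrac1{10}+\tfrac1{\sqrt{1000}},$$
$$\tilde{\mathbb P}(\hat s=s)=2^{-d}\,\mathbb E_0L_{\hat s}\le2^{-d}+2^{-d}\Big(\sum_s\operatorname{Var}_0L_s\Big)^{1/2}\le\tfrac12+\tfrac1{\sqrt{1000}}.$$
The sum is below $3/4$. So for some $s$, we have $\mathcal E_{\mathcal D}(\tilde h)\ge\epsilon/16$ with probability at least $1/4$. Since $(2-\beta)\rho\ge1$, this is the claimed bound. ∎

## 6 Upper Bound Analysis

We begin with one task and one pair of classifiers.

**Lemma 1.** *Let $S$ be the statistic $S_t(h,h')$ computed on $m$ i.i.d. draws from $P$, and let $x=m\Psi_P(h,h')$.*

*(a) If $x=0$, then $\mathbb P(S\ge z)\le e^{-z/2}$ for all $z>0$.*

*(b) For all $\tau'\ge0$, $\ \mathbb E\,e^{(S-\tau')_+/8}\le\exp\big((x+e^{-\tau'/2})/2\big)$.*

*(c) $\mathbb E\,e^{-S/18}\le e^{-x/36}$.*

*Proof.* Assume $m\ge1$. The statistic depends only on the loss differences $\xi_i=\mathbb 1\{h(X_i)\ne Y_i\}-\mathbb 1\{h'(X_i)\ne Y_i\}$. Let $a=\mathbb P(\xi=1)$, $a'=\mathbb P(\xi=-1)$ and $\Psi=\psi(a,a')$.

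(a) Here $a\le a'$. Given that $j\ge1$ of the $\xi_i$ are nonzero, these are independent signs with nonpositive mean. The event $S\ge z$ requires their sum to be at least $\sqrt{jz}$. Apply Hoeffding's inequality.

(b) If $a>a'$, let $\mathbb Q$ be the law of $(\xi_i)$ with both $a$ and $a'$ replaced by their average. Otherwise let $\mathbb Q=\mathbb P$. A direct calculation gives $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2=(1+\Psi)^m\le e^x$. By (a),
$$\mathbb E_{\mathbb Q}\,e^{(S-\tau')_+/4}\le1+\int_0^\infty\tfrac14e^{z/4}e^{-(\tau'+z)/2}\,dz=1+e^{-\tau'/2}.$$
Conclude by Cauchy–Schwarz.

(c) We may assume $a>a'$. Let $\lambda=(a-a')/(a+a')$ and $V_i=2\lambda\xi_i-\lambda^2\xi_i^2$. By (2), $S\ge\sum_iV_i$. Also $|V_i|\le3$, $\mathbb EV_i=\Psi$ and $\mathbb EV_i^2\le9\Psi$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{-V_i/18}\le1-\Psi/36$. Multiply over $i$. ∎

**Lemma 2 (Discretization).** *There are a finite set $F\subseteq\mathcal H$ with $\ln|F|\le Cd_*$, and a map $h\mapsto f_h\in F$, such that the following hold for any fixed sizes $m_t\le bNn_t$.*

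*(a) For all $h$, $\ \sum_tm_t|\Psi_t(h,h^*)-\Psi_t(f_h,h^*)|\le3$.*

*(b) With probability at least $1-\delta$, for all $h$, replacing $h$ by $f_h$ changes $T(h,h^*)$ and $T(h^*,h)$ by at most $C(d_*+\ln(1/\delta))$.*

*Proof.* If $d_*=\ln|\mathcal H|$, take $F=\mathcal H$. Otherwise, let $F$ be an $r$-net for the pseudo-distance $\bar P_{[N+1]}(h\ne h')$, with $r=1/(bN\mathbf n)$. By [Hau95], we can take $|F|\le e(d_{\mathcal H}+1)(2e/r)^{d_{\mathcal H}}$. Then $\sum_tm_tP_t(h\ne f_h)\le1$, and (a) follows from the Lipschitz property of $\psi$.

For (b), we use [HK22, Lemma 1]. It states that for $m$ independent points, not necessarily identically distributed, with probability at least $1-\delta$, every pair in $\mathcal H$ disagrees on at most twice the expected number of points plus $C(d_{\mathcal H}\log(m/d_{\mathcal H})+\log(1/\delta))$, where $\log=\max\{\ln,1\}$. So every $h$ disagrees with $f_h$ on at most $C(d_*+\ln(1/\delta))$ points in total. Each such point changes one count $U_t$ by one, and hence changes $T$ by at most 3. ∎

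The next result says that the learner uses all the evidence that exceeds $2\tau$ within a task.

**Proposition 1.** *For fixed sizes $m_t\le bNn_t$, with probability at least $1-\delta$,*
$$\sum_t\big(m_t\Psi_t(\hat h,h^*)-2\tau\big)_+\le C\big(d_*+\ln\tfrac1\delta\big)+8\sum_tm_t\sup_h\Psi_t(h^*,h).$$

*Proof.* Fix $f\in F$ and let $z=\ln(3|F|/\delta)$. Since $(N+1)e^{-\tau/2}=1$, Lemma 1(b), independence and Markov's inequality give, with probability at least $1-e^{-z}$,
$$T(h^*,f)\le4\sum_tm_t\Psi_t(h^*,f)+4+8z.$$
Next, let $x_t=m_t\Psi_t(f,h^*)$ and $I=\{t:x_t>2\tau\}$. By Lemma 1(c), with probability at least $1-e^{-z}$,
$$T(f,h^*)\ge\sum_{t\in I}\big(S_t(f,h^*)-\tau\big)\ge\tfrac12\sum_t(x_t-2\tau)_+-18z.$$
Take a union bound over $F$. Lemma 2, with $\delta/3$, extends both inequalities to all of $\mathcal H$, at an additive cost $C(d_*+\ln(1/\delta))$. Finally, the definition of $\hat h$ gives $T(\hat h,h^*)\le\max_hT(h^*,h)$. ∎

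The design moves a fixed fraction of the total evidence above the threshold.

**Lemma 3.** *Fix $y_1,\dots,y_{N+1}\ge0$ and $z>0$. With probability at least $1-e^{-z}$,*
$$\sum_t(W_ty_t-2\tau)_+\ge\frac\alpha4\sum_ty_t-2\tau(1+bz).$$

*Proof.* We use that $x-2\tau\ge x/2$ for $x\ge4\tau$. In particular, an index with $y_t\ge4\tau$ always contributes at least $y_t/2$.

Let $I=\{t\le N:4\tau b^{-J}\le y_t<4\tau\}$. For $t\in I$, let $j_t\in[J]$ be minimal with $b^{j_t}y_t\ge4\tau$, and put
$$V_t=b^{j_t}y_t\,\mathbb 1\{W_t\ge b^{j_t}\}.$$
Index $t$ contributes at least $V_t/2$. The $V_t$ are independent, lie in $[0,4\tau b]$, and have means $\alpha y_t$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{-V_t/(4\tau b)}\le e^{-\alpha y_t/(8\tau b)}$. Thus, with probability at least $1-e^{-z}$,
$$\sum_{t\in I}V_t\ge\frac\alpha2\sum_{t\in I}y_t-4\tau bz.$$
The remaining indices have total $y_t$ at most $4\tau Nb^{-J}+4\tau\le8\tau$. ∎

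**Proof of Theorem 1.** Note that $W_t\le bN$. Each of the following holds with probability at least $1-\delta/3$:

1. the bound of Proposition 1, applied conditionally on the $W_t$ with $\delta/3$;
2. the bound $\sum_tm_t\sup_h\Psi_t(h^*,h)\le3(1+\alpha J)\Gamma/\delta$, by Markov's inequality;
3. the bound of Lemma 3 with $y_t=n_t\Psi_t(f,h^*)$ and $z=\ln(3|F|/\delta)$, for all $f\in F$.

The union bound in the third item is valid because $F$ does not depend on the $W_t$. Take $f=f_{\hat h}$, and apply Lemma 2(a) to both $(n_t)$ and $(m_t)$. This gives
$$\frac\alpha4\sum_tn_t\Psi_t(\hat h,h^*)\le\sum_t\big(m_t\Psi_t(\hat h,h^*)-2\tau\big)_++2\tau(1+bz)+4.$$
The first two items bound the sum on the right. ∎

**Proof of Corollary 1.** By (A1), Jensen's inequality and (3),
$$\mathbf n_I\,\mathcal E_{\bar P_I}^{2-\beta}(\hat h)\le\sum_{t\in I}n_t\,\mathcal E_{P_t}^{2-\beta}(\hat h)\le C_\beta\Delta.$$
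The second claim is trivial when $\bar\rho_I=\infty$. Otherwise, as in [HK22], (A2) and the convexity of $\rho\mapsto x^\rho$ give $\mathcal E_{\bar P_I}(\hat h)\ge(\mathcal E_{\mathcal D}(\hat h)/C_\rho)^{\bar\rho_I}$. ∎

**Proof of Theorem 2.** Let $y_t=n_t\epsilon^{(2-\beta)\rho_t}/C_\beta$. By (A2) and (3), for every $h\in\mathcal H$,
$$\mathcal E_{\mathcal D}(h)>C_\rho\epsilon\quad\Longrightarrow\quad n_t\Psi_t(h,h^*)\ge y_t\ \text{ for all }t.\tag{4}$$
So Lemma 3 is needed for only one vector, with $z=\ln(2/\delta)$. On its event and that of Proposition 1 with $\delta/2$, the inequality $\mathcal E_{\mathcal D}(\hat h)>C_\rho\epsilon$ would imply
$$\frac\alpha4\sum_ty_t\le C\big(d_*+\ln\tfrac2\delta\big)+2\tau\big(1+b\ln\tfrac2\delta\big).$$
This contradicts the hypothesis, once its constant is large enough. ∎

## 7 Adaptive Procedures with Optimal Budgets

This section proves Theorem 4(a). We may assume $\epsilon_{\mathcal M}<1$, since the guarantee is otherwise trivial.

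### 7.1 Oblivious Sampling

Use the power-law design with $\alpha=1$, $b=\max\{2,\lceil d/\ln N\rceil\}$, and nominal sizes $wn$, where $w=\lceil C(1+\ln N/d)\rceil$. We have $d_*\le d$ and $b\ln N\le d+2\ln N$. So Theorem 2 applies with $\epsilon=\epsilon_{\mathcal M}$ and $\delta=1/20$.

The expected number of samples is at most $w(1+J)Nn$. If $d\le\ln N$, then $w(1+J)\le C\ln^2N/d\le C\kappa_{\rm obl}$. If $d>\ln N$, then $w\le C$ and $b^2\ge1+d/\ln N$, so again $w(1+J)\le C\kappa_{\rm obl}$.

For a deterministic budget, condition the sizes on their total being at most twice its mean. This event has probability at least $1/2$, so the failure probability is at most $1/10$. ∎

### 7.2 Sequential Sampling

If $d>8\log_2N$, then $\kappa_{\rm obl}\le C\ln N$ and the procedure above suffices. Assume $d\le8\log_2N$. It is enough to achieve budget $CNn\ln N$. The saving comes from abandoning uninformative sources early.

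> *Sequential procedure.* Draw the $W_t$ with $\alpha=1$ and $b=2$. A *batch* from source $t$ consists of $5000\,nW_t$ samples. Let $r^*=\lceil\ln N/d\rceil$ and $\mathcal V=\mathcal H$. For $t=1,\dots,N$:
>
> 1. Draw up to $r^*$ batches. Call a batch *positive* if, on that batch alone, $S_t(h,h')\ge40d$ for some $h\in\mathcal V$ and $h'\in\mathcal H$. Abandon the source as soon as, for some $r$, fewer than $(r+r^{3/4})/2$ of the first $r$ batches are positive.
> 2. If the source was not abandoned, pool $C'r^*$ fresh batches. Delete from $\mathcal V$ each $h$ such that, on this pool, $S_t(h,h')\ge2\ln(100N|\mathcal H|)$ for some $h'\in\mathcal H$.
>
> Return any member of $\mathcal V$, or any classifier if $\mathcal V$ is empty.

Let $x_t(h)=5000\,nW_t\max_{h'}\Psi_t(h,h')$. Take the constant $C'$ large, and recall that $|\mathcal H|\le N^8$. By Lemma 1(a), Lemma 1(c) and union bounds, the following event $G$ has probability at least $0.98$: the classifier $h^*$ is never deleted, and each execution of step 2 deletes every $h\in\mathcal V$ with $x_t(h)\ge d$.

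*Correctness.* Call $h$ *bad* if $\mathcal E_{\mathcal D}(h)>C_\rho\epsilon_{\mathcal M}$. As in (4), there are deterministic $y_t$ with $\sum_ty_t\ge5000d$, such that $x_t(h)\ge W_ty_t$ for all bad $h$.

We claim that some source has $W_ty_t\ge400d$, with probability at least $0.99$. This is certain if some $y_t\ge400d$. Otherwise, each source with $y_t\ge400d/N$ succeeds with probability at least $y_t/(800d)$, and these sources have total $y_t$ at least $4600d$. The failure probability is then at most $e^{-4600/800}<0.01$.

Fix such a source. If $\mathcal V$ still contains a bad classifier when the source is reached, Lemma 1(c) shows that each batch is negative with probability at most $1/2000$. Abandonment requires the running fraction of negative batches to exceed $1/20$. By the maximal inequality for running averages, this has probability at most $0.01$. If the source is not abandoned, then on $G$ all bad classifiers are deleted. So the output is not bad, with probability at least $0.96$.

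*Budget.* Given the $W_t$ and the past, the batches of a source are positive independently, with a common probability $\pi$. There are three kinds of runs.

First, the source may be abandoned at batch $r$. For $r\ge2$, the positive fraction after $\lfloor r/2\rfloor$ batches then exceeds that after $r$ batches by at least $cr^{-1/4}$. By Hoeffding's inequality, this has probability at most $2e^{-c\sqrt r}$, whatever $\pi$ is. These runs cost $O(1)$ batches per source in expectation.

Second, step 2 may be reached with $\pi\le1/4$. This has probability at most $e^{-r^*/8}$, so it also costs $O(1)$ batches per source in expectation. The first two kinds together have expected cost at most $CNn\,\mathbb EW_1\le CNn\ln N$.

Third, step 2 may be reached with $\pi>1/4$. Then some $h\in\mathcal V$ has $x_t(h)\ge d$, since otherwise Lemma 1(b) would give $\pi\le4^de^{(d+1)/2-5d}<1/4$. On $G$, each such run deletes a classifier, so there are at most $2^d$ of them. The sum of the $2^d$ largest $W_t$ has expectation at most
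$$N+N\,\mathbb E\big[W_1\mathbb 1\{W_1>N2^{-d}\}\big]\le(d+3)N.$$
The expected cost of these runs on $G$ is therefore at most $Cr^*dNn\le CNn\ln N$.

By Markov's inequality, halting at a budget $CNn\ln N$ adds at most $0.01$ to the failure probability. ∎

## 8 Impossibility of Adaptivity on Smaller Budgets

This section proves Theorem 4(b). For each possible number $k$ of good sources, we show that a substantial budget must be spent at sample sizes tuned to $k$. We then sum over $k$. The notation $o(1)$ refers to $N\to\infty$ with $A$ fixed, uniformly in the other parameters. We may assume that the procedure draws exactly $B$ samples, and we include its internal randomness in the transcript.

**Construction.** Fix an integer $k\in[N^{1/8},N^{1/4}]$, and let
$$p=\frac{2k}N,\qquad\gamma=12A\sqrt{\frac d{nk}},\qquad\ell=\frac{\ln N}{4\gamma^2},\qquad\text{so that}\quad p\gamma^2=\frac{288A^2d}{Nn}.\tag{5}$$
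For large $N$ we have $p,\gamma\le1/2$.

Draw $s\in\mathbb F_2^d$ uniformly, and draw i.i.d. $\theta_t\sim\mathrm{Bernoulli}(p)$. In every task, $X$ is uniform on $\mathbb F_2^d$. The target, and the *good* sources with $\theta_t=1$, have $\mathbb E[Y\mid X]=\gamma\chi_s(X)$. In the other sources, $Y$ is an independent fair sign.

With probability $1-o(1)$ there are at least $k$ good sources. The tasks then lie in a class with $\beta=0$, $C_\beta=C_\rho=2$, $k$ exponents equal to 1, and the rest infinite. For this class, $AC_\rho\epsilon_{\mathcal M}<\gamma/4$. Any classifier $h$ has $\mathcal E_{\mathcal D}(h)=\gamma\,\mathcal D(h\ne\chi_s)$. So if $\hat s$ indexes the parity nearest to the output of an $A$-adaptive procedure, then
$$\mathbb P(\hat s=s)\ge0.85.\tag{6}$$

Let $\mathbb P_0$ be the law when no source is good. It does not depend on $k$. Let $c_t(i)$ be the number of samples taken from source $t$ in the first $i$ steps, and write $c_t=c_t(B)$.

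**Truncation.** Generate a stream $(X_{t,j},Y_{t,j})_{j\ge1}$ for each source in advance. For a level $u>0$, let $\tilde{\mathbb P}$ be the experiment in which good streams turn into pure noise after $\lfloor u\rfloor$ samples. It can be coupled with $\mathbb P$ so that the runs agree outside the event
$$E_u=\{c_t>u\text{ for some good }t\}.$$
Define
$$\Lambda_{t,s}(a)=\prod_{j\le\min\{a,u\}}\big(1+\gamma Y_{t,j}\chi_s(X_{t,j})\big).$$
Given $s$, the likelihood ratio of all the streams under $\tilde{\mathbb P}$, relative to $\mathbb P_0$, is $L_s^{\rm all}=\prod_t(1-p+p\Lambda_{t,s}(u))$.

**Proposition 2.** *If $u\le\ell$, then $\tilde{\mathbb P}(E_u\cap\{L_s^{\rm all}\le2\})\ge1/4$.*

*Proof.* We have $\mathbb E_0\Lambda_{t,s}^2(u)\le(1+\gamma^2)^\ell\le N^{1/4}$. Hence
$$\mathbb E_0(L_s^{\rm all})^2\le\exp(p^2N^{5/4})=1+o(1).$$
This implies $\tilde{\mathbb P}(\hat s=s)\le2^{-d}+o(1)$. It also implies $\tilde{\mathbb P}(L_s^{\rm all}>2)\le2\,\mathbb E_0(L_s^{\rm all}-1)^2=o(1)$. Now use (6) and the coupling. ∎

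There are at least $(\ln N)/8$ powers of two in $[N^{1/8},N^{1/4}]$. All sums over $k$ below range over these values. Note that $1/\gamma^2$ is proportional to $k$.

### 8.1 Small Classes: $d\le8\log_2N$

*Oblivious designs.* Take $u=\ell$. The sizes are independent of the $\theta_t$, so Proposition 2 gives $p\,\mathbb E\#\{t:c_t>\ell\}\ge1/4$. This proves Remark 3. By (5),
$$\mathbb E\sum_t\ell\,\mathbb 1\{c_t>\ell\}\ge\frac\ell{4p}\ge\frac{cNn\ln N}{A^2d}.$$
For any $a\ge0$, we have $\sum_k\ell\,\mathbb 1\{a>\ell\}\le2a$. Summing over $k$ gives
$$B\ge\frac{cNn\ln^2N}{A^2d}\ge\frac{c\,\kappa_{\rm obl}Nn}{A^2}.$$

*Sequential designs.* A sequential procedure may use the first samples of a source to decide whether to continue. The next lemma, proved in Appendix A, limits the value of such screening.

**Lemma 4.** *Let $\gamma\le1/2$ and $u=d/(48\gamma^2)$. Consider one stream with uniform $X$, which is pure noise under $\mathbb P_0$ and has label mean $\gamma\chi_s(X)$ under $\mathbb P_1$, with $s$ uniform. For any randomized stopping time $a$,*
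$$\mathbb P_1(a>u)\le C\,\mathbb E_0\min\{a/u,1\}^2.$$

Take this value of $u$, which is at most $\ell$. On $\{L_s^{\rm all}\le2\}$, the product of the factors of $L^{\rm all}_s$ other than the $t$-th is at most $2/(1-p)\le4$. Therefore
$$\tilde{\mathbb P}(\theta_t=1,\ c_t>u,\ L_s^{\rm all}\le2)\le4p\,2^{-d}\sum_s\mathbb E_0\big[\Lambda_{t,s}(u)\mathbb 1\{c_t>u\}\big]=4p\,\mathbb P_1(c_t>u).$$
Here $c_t$ is viewed as a stopping time for stream $t$, and the other streams, all pure noise, serve as external randomness. Proposition 2, Lemma 4 and (5) give
$$\mathbb E_0\sum_t\min\{c_t^2/u,\ u\}\ge cu/p\ge cNn/A^2.$$
For any $a\ge0$, we have $\sum_k\min\{a^2/u,u\}\le4a$. Summing over $k$ gives $B\ge cNn\ln N/A^2$, as required.

### 8.2 Large Classes: $d>8\log_2N$

Here we prove the bound $c\kappa_{\rm obl}Nn/A^2$ for sequential designs, which include the oblivious ones. Take $u=d/\gamma^2\ge\ell$, and define the nondecreasing function
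$$\phi(a)=\min\{a,u\}\,\mathbb 1\{a>\ell\}.$$
Work under $\tilde{\mathbb P}$, given $s$. The likelihood ratio of the first $i$ steps relative to $\mathbb P_0$, and the posterior probability that source $t$ is good after $a$ of its samples, are
$$L_s(i)=\prod_t\big(1-p+p\Lambda_{t,s}(c_t(i))\big),\qquad q_{t,s}(a)=\frac{p\Lambda_{t,s}(a)}{1-p+p\Lambda_{t,s}(a)}.$$
Let $\sigma_s$ be the first $i$ with $L_s(i)>2^{d/2}$, or $B$ if there is none. Put
$$Q=\gamma^2\,\tilde{\mathbb E}\sum_t\theta_t\,\phi(c_t(\sigma_s)).$$

We first show that a successful procedure must sample good sources well beyond $\ell$.

**Proposition 3.** $Q\ge d/5$.

*Proof.* Suppose step $i$ reads sample number $a$ of source $t$. If $a>u$, then $L_s$ is unchanged. Otherwise it is multiplied by $1+\gamma qY\chi_s(X)$, where $q=q_{t,s}(a-1)$. In that case the conditional mean increment of $\ln L_s$ is a KL divergence, which is at most the $\chi^2$-divergence $\gamma^2q^2$.

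For $a\le\ell$, we have
$$\tilde{\mathbb E}\,q_{t,s}^2(a-1)\le2p^2\,\mathbb E_0\Lambda_{t,s}^2(a-1)\le2p^2N^{1/4}.$$
All such steps together contribute at most $2N\ell\gamma^2p^2N^{1/4}=o(1)$.

For $\ell<a\le u$, use $q^2\le q$. Since $q$ is the conditional mean of $\theta_t$ given $s$ and the past, these steps contribute at most $Q$ up to time $\sigma_s$. Thus $\tilde{\mathbb E}\ln L_s(\sigma_s)\le Q+1$.

The negative part of $\ln L_s(\sigma_s)$ has mean at most 1, because $\tilde{\mathbb P}(L_s(\sigma_s)<e^{-z})\le e^{-z}$. Markov's inequality then gives
$$\tilde{\mathbb P}\big(L_s(\sigma_s)>2^{d/2}\big)\le3(Q+2)/d.$$
We also have
$$\tilde{\mathbb P}\big(c_t(\sigma_s)>u\text{ for some good }t\big)\le Q/d,\qquad\tilde{\mathbb P}\big(\hat s=s,\ L_s(B)\le2^{d/2}\big)\le2^{-d/2}.$$
Under the coupling, success in the original experiment implies one of these three events. By (6), $0.85\le4Q/d+o(1)$. ∎

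Next we show that, before time $\sigma_s$, the procedure cannot favor the good sources.

**Proposition 4.** $Q\le p\gamma^2\,\mathbb E_0\sum_t\phi(c_t)+d/N$.

*Proof.* Fix $t$, and let $K_s(i)=L_s(i)\,q_{t,s}(c_t(i))$. Under $\mathbb P_0$, this is a nonnegative martingale starting at $p$. Its increment at step $i$ is a predictable multiple of $Y\chi_s(X)$, where $(X,Y)$ is the example read at that step. The same is true after stopping at $\sigma_s$.

By orthogonality of the parities, the stopped martingales for different $s$ are uncorrelated. Each is bounded by $2^{1+d/2}$. So their average $\bar K(i)=2^{-d}\sum_sK_s(i\wedge\sigma_s)$ satisfies
$$\operatorname{Var}_0\bar K(B)\le2^{-d}\cdot2^{1+d/2}p\le2^{-d/2}.$$

The increment $D_i=\phi(c_t(i))-\phi(c_t(i-1))\ge0$ is determined before step $i$, and so is the event $\{\sigma_s\ge i\}$. Hence
$$\begin{aligned}
\tilde{\mathbb E}\,\theta_t\phi(c_t(\sigma_s))
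&=\sum_{i\le B}2^{-d}\sum_s\mathbb E_0\big[D_i\,\mathbb 1\{\sigma_s\ge i\}K_s(i-1)\big]\\
&\le\sum_{i\le B}\mathbb E_0\big[D_i\bar K(i-1)\big]
=\mathbb E_0\big[\phi(c_t)\bar K(B)\big]
\le p\,\mathbb E_0\phi(c_t)+u\,2^{-d/4}.
\end{aligned}$$
Sum over $t$, and use $\gamma^2u=d$ and $2^{d/4}\ge N^2$. ∎

Propositions 3 and 4, together with (5), give $\mathbb E_0\sum_t\phi(c_t)\ge cNn/A^2$ for every $k$.

Fix $a\ge0$ and sum $\phi(a)$ over $k$. The values of $k$ with $u\le a$ contribute at most $2a$ in total. Since $u/\ell=4d/\ln N$, at most $1+\log_2(4d/\ln N)$ values have $\ell<a<u$, and each contributes $a$. Thus
$$\sum_k\phi(a)\le Ca\ln(1+d/\ln N).$$
The law $\mathbb P_0$ is the same for all $k$, and $\sum_tc_t=B$. Therefore
$$B\ge\frac{cNn\ln N}{A^2\ln(1+d/\ln N)}\ge\frac{c\,\kappa_{\rm obl}Nn}{A^2},$$
where the last step uses $d\le N^{1/16}$. This completes the proof of Theorem 4. ∎

## Appendix A: Proof of Lemma 4

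We use Rosenthal's inequality for martingales [Bur73]. If $M$ starts at 0 and has increments $D_i$, then
$$\mathbb EM^4\le C\,\mathbb E\Big(\sum_i\mathbb E[D_i^2\mid\text{past}]\Big)^2+C\sum_i\mathbb ED_i^4.$$

Let $\Lambda_s(i)=\prod_{j\le i}(1+\gamma Y_j\chi_s(X_j))$, and let $\sigma_s$ be the first time it exceeds $2^{d/2}$. Let $\bar K(i)=2^{-d}\sum_s\Lambda_s(i\wedge\sigma_s)$, and let $\omega$ be the first time it exceeds 2. For an event $G$ determined by the first $i$ samples and the external randomness,
$$\mathbb P_1(G,\ \sigma_s>i)\le\mathbb E_0[\mathbb 1_G\,\bar K(i)].\tag{7}$$

Put $a'=\min\{a,\lfloor u\rfloor\}$. The event $\{a>u\}$ is covered by
$$G_1=\{a>u,\ \sigma_s\wedge\omega>\lfloor u\rfloor\},\qquad G_2=\{\omega\le a',\ \omega<\sigma_s\},\qquad G_3=\{\sigma_s\le a'\wedge\omega\}.$$

*The event $G_1$.* By (7), $\mathbb P_1(G_1)\le2\,\mathbb P_0(a>u)$.

*The event $G_2$.* Since $\bar K(\omega)\le3$, summing (7) over the values of $\omega$ gives $\mathbb P_1(G_2)\le3\,\mathbb P_0(\omega\le a')$. Up to time $\omega$, the increments of $\bar K$ are bounded by $2\gamma$. By orthogonality, their conditional variances under $\mathbb P_0$ are
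$$\gamma^24^{-d}\sum_{s:\,\sigma_s>i}\Lambda_s^2(i)\le2\gamma^22^{-d/2}.$$
Rosenthal's inequality and $\gamma^2=d/(48u)$ yield
$$\mathbb P_0(\omega\le a')\le\mathbb E_0\big(\bar K(a'\wedge\omega)-1\big)^4\le C\,2^{-d/2}\gamma^4\,\mathbb E_0a'^2\le C\,\mathbb E_0(a'/u)^2.$$

*The event $G_3$.* Let $a''=a'\wedge\omega\wedge\sigma_s$. Under $\mathbb P_1$, given $s$, the increments of $\ln\Lambda_s$ are bounded by $2\gamma$ in absolute value and have mean at most $\gamma^2$. On $G_3$, the martingale part of $\ln\Lambda_s(a'')$ is therefore at least $(d/2)\ln2-d/48\ge d/4$. Rosenthal's inequality gives
$$\mathbb P_1(G_3)\le C\gamma^4d^{-4}\,\mathbb E_1a''^2\le C\,\mathbb E_1(a''/u)^2.$$
Applying (7) at time $i-1$ shows that $\mathbb P_1(a''\ge i)\le2\,\mathbb P_0(a'\ge i)$ for all $i\ge1$. Hence $\mathbb E_1a''^2\le2\,\mathbb E_0a'^2$.

Each of the three probabilities is at most $C\,\mathbb E_0\min\{a/u,1\}^2$, which proves the lemma. ∎
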